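# On the Mean Physical Solution Count of the Load Flow Equations under Widely Spread Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic load flow equations of a network with $n$ non-reference buses can have $\binom{2n}{n}$ complex solutions, and their generic number is determined by the network topology. Only some of these solutions are physical. We bound the mean number of physical solutions of an arbitrary fixed network of PQ buses whose loads are random. The loads are assumed independent, with phases uniform on the whole circle and log-magnitudes of density at most $1/\Lambda$. We prove that the mean is at most $(2+\varepsilon)^n$ once $\Lambda$ exceeds a threshold. The threshold is very large, but it depends only on $\varepsilon$, and not on the size, the topology or the admittances. The base $2$ is optimal for every connected topology, and $\varepsilon$ cannot be removed. For log-uniform loads and solutions within voltage and current limits, we also give a bound with small explicit constants.

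## 1. Introduction

The steady states of a power network are the solutions of its load flow equations. Homotopy methods find them all by solving a complexified system and discarding the solutions that have no physical meaning. Chen and Mehta [3] bounded the number of complex solutions by the normalized volume $\mu_G$ of the *adjacency polytope* of the network graph $G$. They closed their paper with two questions. How many solutions are physical, for a given topology? For which parameters is that number comparable to the complex count?

This paper addresses both questions on average over the loads. The network is not random. It may have any topology and any admittances, including ones chosen to produce as many physical solutions as possible. We show that if the loads have uniform phases and sufficiently widely spread magnitudes, then the mean number of physical solutions is at most $(2+\varepsilon)^n$. The required spread does not grow with the network.

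Thus loops, which raise the complex count from $2^n$ to nearly $4^n$, have almost no effect on the largest possible growth rate of this mean. For complete networks that rate is essentially the square root of the complex one. The maximum over all loads is a different question, and we do not settle it.

Section 2 formulates the problem and reviews earlier work. Section 3 proves the main bound and an explicit variant. Section 4 shows that the bound is sharp and compares it with $\mu_G$. Section 5 concludes. Standard tools and two lemmas of linear algebra are in the appendices.

## 2. Formulation

The buses are $0,1,\dots,n$, and the reference voltage $v_0\neq0$ is fixed. The admittance matrix $Y$ is any complex matrix. As in [3], it need not be symmetric. We say that $Y$ has *topology* $G$ if its nonzero entries are those on the diagonal and on the edges of $G$. The load flow equations for PQ buses are

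$$
S_i=v_i\,\overline{I_i(v)},\qquad I_i(v)=\sum_{j=0}^nY_{ij}v_j,\qquad i=1,\dots,n. \tag{1}
$$

A solution $v\in\mathbb C^n$ of (1) is a **physical solution**, and $N(Y,S)$ denotes their number. Treating $\bar v$ as an independent unknown and adjoining the conjugate equations gives the algebraic load flow equations. Their solutions are the *complex solutions*.

**Definition.** Random loads $S_i=e^{s_i+\mathrm i\phi_i}$ are **$\Lambda$-spread** if the $2n$ variables $s_i,\phi_i$ are independent, each $\phi_i$ is uniform on the circle, and each $s_i$ has a density $\rho_i\le1/\Lambda$.

For example, $s_i$ may be uniform on an interval of length $\Lambda$ whose position depends on the bus and on $Y$. The loads need not be light. By Sard's theorem, almost surely all physical solutions are nonsingular, and hence isolated.

**Problem Statement.** How large can $\mathbb E\,N(Y,S)$ be for $\Lambda$-spread loads, and how does the answer depend on the topology?

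The bound $\binom{2n}{n}$ on isolated complex solutions is due to Baillieul and Byrnes [1] and to Li, Sauer and Yorke [12]. The sharper bound $\mu_G$ is attained by complex solutions [2, 3], and it has been evaluated for many graphs [4].

Work on physical solutions has mostly concerned small networks, rings and numerical experiments, often with voltage-controlled (PV) buses [13, 15, 19]. The experiments in [13] suggest that most complex solutions are not physical. A mean count for a Gaussian model is derived in [5]. The square root law of Shub and Smale [17] does not apply here, since it needs all coefficients to be random and suitably Gaussian.

The number $2^n$ has a familiar explanation at zero load, where each bus must have $v_i=0$ or $I_i=0$; compare [10]. That argument is perturbative. It gives no bound that is uniform in $Y$ and $n$.

## 3. The mean number of physical solutions

**Theorem 1.** *For every $\varepsilon>0$ there is a number $\Lambda(\varepsilon)$ with the following property. For every $n\ge1$, every admittance matrix $Y$, and all $\Lambda$-spread loads with $\Lambda\ge\Lambda(\varepsilon)$,*

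$$
\mathbb E\,N(Y,S)\le(2+\varepsilon)^n .
$$

We compare (1) with the holomorphic system $v_iI_i=\text{const}$, which has at most $2^n$ isolated solutions. The two mean counts are integrals of two Jacobians against the same measure. Neither Jacobian dominates the other. However, adding a curvature term to the holomorphic one makes it dominate outside a negligible set, up to a small exponential factor. Bézout's theorem controls the cost of that term.

### 3.1 The mean count as an integral

We may assume that no $I_i$ vanishes identically, since otherwise (1) has no solutions. Put $m=2n$ and

$$
z=(v_1,\dots,v_n,I_1,\dots,I_n),\qquad \mathcal U=\{v\in\mathbb C^n: z_1\cdots z_m\ne0\}.
$$

The map $d\log z$ identifies the tangent space at $v\in\mathcal U$ with an $n$-dimensional complex subspace $X_v\subset\mathbb C^m$. We give $\mathcal U$ the induced metric and its volume form $d\mathrm{vol}$.

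For $w=(w',w'')\in\mathbb C^n\times\mathbb C^n$ define

$$
Uw=w'+w'',\qquad Ww=w'-w'',\qquad Aw=w'+\overline{w''}=U\operatorname{Re}w+\mathrm i\,W\operatorname{Im}w .
$$

On $X_v$, the real-linear map $A$ is the differential of $\log(v_i\bar I_i)=s_i+\mathrm i\phi_i$. The complex-linear map $U$ is the differential of $\log(v_iI_i)=s_i+\mathrm i\psi_i$. Note that the real parts $s_i$ agree.

Now let $X\subset\mathbb C^m$ be any complex subspace of dimension $n$, with orthogonal projection $P$. Define a Hermitian form on $\mathbb C^m$ by

$$
\Theta(w)=\frac12\sum_{j,l}|P_{jl}|^2\,|w_j-w_l|^2=\|(1-P)\operatorname{diag}(w)P\|_F^2 . \tag{2}
$$

Both expressions expand to $\sum_jP_{jj}|w_j|^2-\sum_{j,l}|P_{jl}|^2\bar w_jw_l$. Clearly $0\le\Theta(w)\le\|w\|^2$.

We attach three numbers to $X$, taking determinants in orthonormal bases of $X$:

- $a(X)$ is the square root of the determinant of the real quadratic form $\|Aw\|^2$;
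- $b(X)$ is the square root of the determinant of the real quadratic form $\|Aw\|^2+\|\operatorname{Im}w\|^2$;
- $d_t(X)$, for $t\geq0$, is the determinant of the Hermitian form $\|Uw\|^2+t\,\Theta(w)$.

Through $X=X_v$ these are functions on $\mathcal U$. By the area formula (Appendix A),

$$
\mathbb E\,N(Y,S)=\int_{\mathcal U}a\,d\nu,\qquad d\nu=(2\pi)^{-n}\prod_{i=1}^n\rho_i\big(s_i(v)\big)\,d\mathrm{vol}. \tag{3}
$$

### 3.2 Two integral bounds

**Lemma 2.** *For all $t\ge0$ we have $\int d_t\,d\nu\le2^n\exp\big(n\sqrt{t/\Lambda}\big)$.*

*Proof.* We first identify $\Theta$ as a curvature. Let $p_B$, for $B\subset\{1,\dots,m\}$ with $|B|=n$, be the maximal minors of the constant matrix $\partial z/\partial v$. Put $z^B=\prod_{j\in B}z_j$ and

$$
u=\log\sum_B|p_B/z^B|^2 .
$$

By the Cauchy–Binet formula, shifting $\log z$ by a vector with real part $x$ changes $u$ by

$$
\log\det{}_X\big(Pe^{-2\operatorname{diag}x}P\big)=-2\sum_jP_{jj}x_j+2\,\Theta(x)+O(\|x\|^3).
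$$

So the $(1,1)$-form on $\mathcal U$ associated with $\Theta$ is $\vartheta=\frac{\mathrm i}2\partial\bar\partial u$.

Adding the pluriharmonic function $\log|z_1\cdots z_m|^2$ to $u$ does not change $\vartheta$. Hence $\vartheta=\pi\,g^*\omega_{FS}$, where $g$ is the map to projective space with coordinates $p_B\prod_{j\notin B}z_j$. These coordinates are polynomials of degree at most $n$ in $v$.

The form associated with $\|Uw\|^2$ is $\sum_i\omega_i$, where $\omega_i=ds_i\wedge d\psi_i$. Write $\omega_J=\bigwedge_{i\in J}\omega_i$ and $k=n-|J|$. Then

$$
d_t\,d\mathrm{vol}=\frac1{n!}\Big(\sum_i\omega_i+t\vartheta\Big)^n=\sum_{J\subset\{1,\dots,n\}}\frac{t^k}{k!}\,\omega_J\wedge\vartheta^k ,
$$

and every term is nonnegative.

Fix $J$, and let $Z$ be the regular part of a fiber of $v\mapsto(v_iI_i)_{i\in J}$. By Crofton's formula, $\pi^{-k}\int_Z\vartheta^k$ is an average number of nonsingular solutions of $n-k$ quadrics and $k$ equations of degree at most $n$. By Bézout's theorem it is at most $2^{n-k}n^k$.

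Now use $\rho_i\le1/\Lambda$ for $i\notin J$, and integrate over the fibers first. This gives

$$
(2\pi)^{-n}\int\prod_i\rho_i\;\omega_J\wedge\vartheta^k\le(2\pi\Lambda)^{-k}\,\pi^k\,2^{n-k}n^k=2^n\Big(\frac n{4\Lambda}\Big)^k .
$$

There are $\binom nk\le n^k/k!$ sets $J$ for each $k$. Therefore

$$
\int d_t\,d\nu\le2^n\sum_{k\ge0}\frac1{k!^2}\Big(\frac{tn^2}{4\Lambda}\Big)^k\le2^n\exp\big(n\sqrt{t/\Lambda}\big).\qquad\square
$$

**Lemma 3.** *If $\Lambda\ge1$, then $\int b\,d\nu\le e^{7n}$.*

*Proof.* Consider the $4n$ real or circle-valued functions $s_i$, $\phi_i$, $\arg z_j$. By Cauchy–Binet, $b$ is at most the sum of the absolute Jacobians of the maps formed from $2n$ of them. There are at most $16^n$ such maps.

Fix one. A nonsingular preimage of a given value is a nonsingular solution of $2n$ real polynomial equations of the types

$$
|v_iI_i|^2=c,\qquad \operatorname{Im}(c\,v_i\bar I_i)=0,\qquad \operatorname{Im}(c\,z_j)=0 .
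$$

At most $n$ equations are of the first type, so there are at most $8^n$ such preimages.

Bound $\rho_i$ by $1$ whenever $s_i$ is not among the chosen functions. By the area formula, the integral of the Jacobian against $\nu$ is at most $(2\pi)^{-n}(2\pi)^{2n}8^n$. The total is at most $(256\pi)^n\le e^{7n}$. $\square$

### 3.3 Comparing the Jacobians

The next statement is pure linear algebra. Its point is that $t$ does not depend on the dimension.

**Proposition 4.** *For every $\eta\in(0,1)$ and $T>0$ there is $t\ge1$ such that, for every $n$ and every $n$-dimensional complex subspace $X\subset\mathbb C^{2n}$,*

$$
a(X)\le\max\big\{\,e^{-Tn}\,b(X),\ e^{\eta n}\,d_t(X)\,\big\}.
$$

*Proof.* Assume $a>e^{-Tn}b$, so that $a>0$. We use three lists of eigenvalues on $X$:

- $q_1\le\dots\le q_n\le3$ are those of the Hermitian form $Q(w)=\|Uw\|^2+\Theta(w)$;
- $\alpha_1,\dots,\alpha_{2n}\in(0,2]$ are those of the real form $\|Aw\|^2$;
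- $\beta_1,\dots,\beta_{2n}\in(0,1]$ are those of $\|Aw\|^2$ relative to $\|Aw\|^2+\|\operatorname{Im}w\|^2$.

Thus $d_1=\prod q_k$, $a^2=\prod\alpha_j$, and $a^2/b^2=\prod\beta_j$.

For $\delta\in(0,1)$ put $K_k=(42n/(\delta k))^3$. Since $r!\ge(r/e)^r$,

$$
\sum_{k\le r}\log K_k\le3r\log\frac{42en}{\delta r}. \tag{4}
$$

Lemma 9 in Appendix B shows that small $q_k$ force small $\alpha_j$ and $\beta_j$. Precisely, for $0<\gamma\le1$,

$$
\min\Big\{\frac12\sum_j\log^+\frac\gamma{\alpha_j},\ \sum_j\log^+\frac\gamma{\beta_j}\Big\}\ge(1-\delta)\sum_k\log^+\frac\gamma{K_kq_k}. \tag{5}
$$

*Step 1: the $q_k$ are not too small.* Our assumption gives $\sum_j\log(1/\beta_j)\le2Tn$. Apply (4) and (5) with $\delta=\frac12$, $\gamma=1$ and $r=n$. Since $3\log(84e)<17$, we get

$$
\sum_k\log^+\frac1{q_k}\le Hn,\qquad H=4T+17. \tag{6}
$$

*Step 2: constants.* From now on let $\delta=\eta/(3H)$. Choose $\gamma\in(0,1)$ so small that $\kappa=2H/\log(1/\gamma)$ satisfies

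$$
\kappa\le1,\qquad \sqrt\gamma+3\kappa\log\frac{144}{\delta\kappa}\le\frac\eta3 .
$$

Then choose $\theta>0$ with $12\,\theta^{1/4}/\gamma\le\eta/3$. Finally choose $t\ge1$ with $t^{\theta/3}\ge2e^H$. These constants depend only on $\eta$ and $T$.

*Step 3: large curvature.* Suppose $\operatorname{tr}(P\Theta)\ge\theta n$. The eigenvalues $\tau_k$ of $\Theta$ relative to $Q$ on $X$ lie in $[0,1]$. Their sum is at least $\theta n/3$, because $q_n\le3$. By convexity, $1+(t-1)\tau\ge t^\tau$ on $[0,1]$. So (6) gives

$$
d_t=d_1\prod_k\big(1+(t-1)\tau_k\big)\ge e^{-Hn}\,t^{\theta n/3}\ge2^n\ge a .
$$

*Step 4: small curvature.* Suppose $\operatorname{tr}(P\Theta)\le\theta n$. Lemma 10 in Appendix C, together with $\|Uw\|^2\le Q(w)$, gives

$$
\frac12\sum_j\log(\alpha_j+\gamma)\le\sum_k\log(q_k+\gamma)+\frac{\eta n}3. \tag{7}
$$

It remains to remove $\gamma$ from both sides. Let $r$ be the number of $k$ with $q_k\le\sqrt\gamma$. By (6), $r\le\kappa n$. Put $\Sigma=\sum_{k\le r}\log^+(\gamma/q_k)$. Then

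$$
\sum_k\log(q_k+\gamma)\le\log d_1+n\sqrt\gamma+r\log2+\Sigma. \tag{8}
$$

On the other hand, $\log(1+\gamma/\alpha)\ge\log^+(\gamma/\alpha)$. So (5) and (6) give

$$
\frac12\sum_j\log(\alpha_j+\gamma)\ge\log a+\Sigma-\sum_{k\le r}\log K_k-\delta Hn. \tag{9}
$$

When we combine (7)–(9), the term $\Sigma$ cancels. Using (4) and $42e\cdot2^{1/3}<144$, we obtain

$$
\log\frac a{d_1}\le\frac{\eta n}3+\delta Hn+n\sqrt\gamma+3r\log\frac{144\,n}{\delta r}\le\eta n .
$$

Here the last logarithmic term is read as $0$ if $r=0$, and it increases with $r$ on $[0,n]$. Since $d_1\le d_t$, the proof is complete. $\square$

*Proof of Theorem 1.* Choose $\eta\in(0,1)$ with $\eta+2e^{2\eta}\le2+\varepsilon$, and put $T=7+\log(1/\eta)$. Take $t$ from Proposition 4 and set $\Lambda(\varepsilon)=t/\eta^2$. By (3) and Lemmas 2 and 3,

$$
\mathbb E\,N\le e^{-Tn}\!\int b\,d\nu+e^{\eta n}\!\int d_t\,d\nu\le\eta^n+(2e^{2\eta})^n\le(2+\varepsilon)^n.\qquad\square
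$$

### 3.4 An explicit bound under operating limits

The threshold obtained above is roughly doubly exponential in $1/\varepsilon$. If voltages and currents are bounded, a short argument gives usable constants. It adapts the equality between the amoeba and coamoeba Jacobians of a half-dimensional variety, used by Mikhalkin [14] and by Nisse and Passare [16].

**Theorem 5.** *Let the loads be $\Lambda$-spread, with $s_i$ uniform on $[\log S_i^{\max}-\Lambda,\ \log S_i^{\max}]$. Let $N_{\lim}$ count the physical solutions with $|v_i|\le V_i^{\max}$ and $|I_i|\le I_i^{\max}$ for all $i$, where $V_i^{\max}I_i^{\max}\ge S_i^{\max}$. Then for every $Y$ and every $\Lambda>0$,*

$$
\mathbb E\,N_{\lim}\le2^n\prod_{i=1}^n\Big(1+\frac1\Lambda\log\frac{V_i^{\max}I_i^{\max}}{S_i^{\max}}\Big).
$$

*Proof.* Put $c_i=v_i/\bar I_i$. The differential of $\log c$ is $w\mapsto w'-\overline{w''}=-\mathrm iA(\mathrm iw)$. Multiplication by $\mathrm i$ is an isometry of $X_v$, so the Jacobian of $\log c$ is again $a$.

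For fixed $c$, the equations $v_i=c_i\overline{I_i(v)}$ are real-affine. Hence each $c$ has at most one nonsingular preimage.

We have $|c_i|=|v_i|^2/|S_i|=|S_i|/|I_i|^2$. So at the solutions being counted, $\log|c_i|$ lies in a fixed interval of length

$$
\ell_i=2\Lambda+2\log\big(V_i^{\max}I_i^{\max}/S_i^{\max}\big).
$$

Restrict the integral (3) to these solutions and apply the area formula to $\log c$. This gives $\mathbb E\,N_{\lim}\le\prod_i(\ell_i/\Lambda)$. $\square$

## 4. Solution count for certain power networks

### 4.1 Spanning trees

No connected topology allows a base smaller than $2$.

**Proposition 6.** *Let $G$ be connected, let the loads be $\Lambda$-spread for some $\Lambda>0$, and let $\varepsilon>0$. Then some $Y$ with topology $G$, not necessarily symmetric, has $\mathbb E\,N(Y,S)\ge(1-\varepsilon)2^n$.*

*Proof.* Root a spanning tree at bus $0$, and let $p(i)$ be the parent of $i$. First take $Y_{ii}=-Y_{i,p(i)}=y_i>0$, with all other entries zero. With $v_i=v_{p(i)}x$, equation $i$ becomes

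$$
x(\bar x-1)=\frac{S_i}{y_i|v_{p(i)}|^2}.
$$

The left side has nonsingular zeros at $0$ and $1$. So there are two nonsingular nonzero solutions whenever the right side is small and nonzero.

Choose the $y_i$ successively, parents first, each sufficiently large. Then there are $2^n$ nonsingular solutions with probability at least $1-\varepsilon/2$.

Nonsingular solutions persist under small changes of $Y$. By Fatou's lemma, we can give the remaining entries required by $G$ small nonzero values and keep the mean above $(1-\varepsilon)2^n$. $\square$

So for every connected $G$, and $\Lambda$-spread loads with $\Lambda\ge\Lambda(\varepsilon)$,

$$
2^n\ \le\ \sup_{Y\text{ with topology }G}\mathbb E\,N(Y,S)\ \le\ (2+\varepsilon)^n .
$$

### 4.2 Triangles sharing the reference bus

No finite spread allows $\varepsilon=0$ in Theorem 1.

**Proposition 7.** *Let $\Lambda>0$, and let the loads be $\Lambda$-spread with every $s_i$ uniform on one fixed interval of length $\Lambda$. There is $c>2$ such that, for every even $n$, some $Y$ has $\mathbb E\,N(Y,S)\ge c^n$.*

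*Proof.* Mean counts multiply when networks share only the reference bus. So it suffices to obtain $\mathbb E\,N>4$ for $n=2$.

After rescaling $Y$, we may assume that $v_0=1$ and that $\log\frac14$ is interior to the interval. For small $\tau>0$ take

$$
I_1=1+\tau v_1+v_2,\qquad I_2=1+v_1+\tau v_2 .
$$

At $\tau=0$, put $p=\bar v_1$ and $q=v_2$. Then $(\bar S_1,S_2)=(p(1+q),\,q(1+p))$, a proper holomorphic map of degree $2$. Hence, for a large ball $D$ and all small $\tau$, the map $v\mapsto S$ on $D$ has degree $+2$ over the compact set of possible loads. Almost every load therefore has at least two solutions in $D$. It has at least four if one of them has negative Jacobian.

At $v_1=v_2=-1/(2+\tau)$, the matrix $\partial\log I/\partial\log v$ is real, with eigenvalues $-1-\tau$ and $1-\tau$. The Jacobian there has the sign of

$$
\big(1-(1+\tau)^2\big)\big(1-(1-\tau)^2\big)<0 .
$$

The corresponding loads $S_i=-1/(2+\tau)^2$ are interior to the set of possible loads. So at least four solutions lie in $D$ with positive probability.

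Finally, use the coordinates $\xi=I_1/\tau$ and $\zeta=v_2/\tau$, so that $v_1=-1/\tau+\xi-\zeta$. As $\tau\to0$, the map $(\xi,\zeta)\mapsto S$ tends to $(-\bar\xi,-\zeta)$ uniformly on compact sets. For small $\tau$, every possible load therefore has a solution with $v_1=-1/\tau+O(1)$ and $v_2=O(\tau)$. It lies outside $D$, and exchanging the two buses gives another.

Thus $N\ge4$ almost surely, and $N\ge6$ with positive probability. $\square$

### 4.3 Meshed and complete networks

**Corollary 8.** *Let $Y$ have a connected topology $G$ that contains $k$ vertex-disjoint cycles. For $\Lambda$-spread loads with $\Lambda\ge\Lambda(\varepsilon)$,*

$$
\frac{\mathbb E\,N(Y,S)}{\mu_G}\le\Big(1+\frac\varepsilon2\Big)^n\Big(\frac23\Big)^k .
$$

*If $G$ is complete, this ratio is at most $(2n+1)\big(\frac{2+\varepsilon}4\big)^n$.*

*Proof.* The volume $\mu_G$ does not decrease when edges are added [3]. It is multiplicative over blocks, and it equals $2$ for an edge and $\ell\,2^{\ell-2}$ for a cycle of length $\ell\ge3$ [4].

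Extend the $k$ cycles to a connected spanning subgraph whose other blocks are single edges. This gives $\mu_G\ge2^n(3/2)^k$. For the complete graph, $\mu_G=\binom{2n}{n}\ge4^n/(2n+1)$. Now apply Theorem 1. $\square$

Consider any family with $k$ proportional to $n$, such as square grids or the chains of cliques of a fixed size at least three in [3]. Take $\varepsilon$ small. By Markov's inequality, the physical solutions are then an exponentially small fraction of $\mu_G$, except with exponentially small probability.

## 5. Conclusion and Outlook

Topology determines the generic number of complex load flow solutions. Under uniform phases and sufficiently widely spread magnitudes, it has almost no influence on the largest growth rate of the mean number of physical solutions. That rate lies between $2$ and $2+\varepsilon$ for every connected graph. In this regime, a homotopy that follows $\mu_G$ paths on a large meshed network ends at a physical solution on only an exponentially small fraction of them.

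Three limitations remain. First, the threshold in Theorem 1 is far beyond the spread of real loads, so only Theorem 5 has constants of practical size. Second, the phases must be uniform on the whole circle, and restricted power factors and PV buses are not treated. Third, an average does not control exceptional loads. Our results do not decide whether some choice of $Y$ and $S$ makes all $\binom{2n}{n}$ solutions physical.

## Appendix A. Standard tools

*Area formula* [6]. Let $F$ be a smooth map between Riemannian manifolds of equal dimension, and let $h\ge0$ be measurable. Then $\int h\,|\operatorname{Jac}F|=\int\sum_{x\in F^{-1}(y)}h(x)\,dy$. Almost every $y$ has only nonsingular preimages.

*Bézout's theorem* [7]. A square polynomial system has at most as many nonsingular solutions as the product of its degrees.

*Crofton's formula* [9]. Let $\omega_{FS}=\frac{\mathrm i}{2\pi}\partial\bar\partial\log\|\cdot\|^2$. Let $g$ be a holomorphic map from a $k$-dimensional complex manifold $Z$ to projective space. Then $\int_Zg^*\omega_{FS}^k$ is the mean number of nonsingular common zeros of the pullbacks of $k$ independent, unitarily invariant random linear forms.

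*Schur product theorem* [8]. The entrywise product $M\circ M'$ of positive semidefinite matrices is positive semidefinite. Applying this to both $M$ and $1-M$ gives

$$
0\preceq M\preceq1,\quad M'\succeq0,\quad M'_{jj}\le1\ \text{ for all } j\quad\Longrightarrow\quad0\preceq M\circ M'\preceq1. \tag{10}
$$

## Appendix B. The transfer lemma

We use the notation of Proposition 4 and assume $a(X)>0$. A vector on which $\Theta$ is small nearly preserves $X$ under entrywise multiplication. We use products of such vectors to build real vectors close to $X$. Normalizing the rows of a spectral embedding, as we do below, is a device from spectral partitioning [11].

**Lemma 9.** *Let $\delta\in(0,1)$ and $K_k=(42n/(\delta k))^3$. If $K_kq_k\le1$, then at least $2(1-\delta)k$ of the $\alpha_j$, and at least $(1-\delta)k$ of the $\beta_j$, are at most $K_kq_k$. Consequently (5) holds.*

*Proof.* Put $L=3m/(\delta k)$. Let $f_1,\dots,f_k\in X$ be orthonormal eigenvectors for $q_1,\dots,q_k$. For $j\le m$, let $\mathbf f_j\in\mathbb C^k$ list their $j$-th coordinates. Then $\|\mathbf f_j\|\le1$ and $\sum_j\|\mathbf f_j\|^2=k$.

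Let $\mathbf g_j$ be the point of the closed unit ball nearest to $\sqrt L\,\mathbf f_j$. This projection is odd and $1$-Lipschitz, so

$$
\|\mathbf g_j\pm\mathbf g_l\|\le\sqrt L\,\|\mathbf f_j\pm\mathbf f_l\|. \tag{11}
$$

Define

$$
\mathbf h_j^-=\bar{\mathbf g}_j,\qquad \mathbf h_j^+=\bar{\mathbf g}_j\otimes(\operatorname{Re}\mathbf g_j,\operatorname{Im}\mathbf g_j).
$$

For either sign, let $h_1,h_2,\ldots\in\mathbb C^m$ be the coordinate functions of $j\mapsto\mathbf h_j^\pm$, and put

$$
D^\pm=\sum_{p,s}(f_p\circ h_s)(f_p\circ h_s)^*,\qquad\text{so that}\qquad D^\pm_{jl}=\langle\mathbf f_j,\mathbf f_l\rangle\langle\mathbf h^\pm_j,\mathbf h^\pm_l\rangle .
$$

Each $\mathbf g_j$ is a positive multiple of $\mathbf f_j$, so both matrices are *real*. By (10), $0\preceq D^\pm\preceq1$. Also $\|\mathbf h_j^\pm\|=1$ unless $\|\mathbf f_j\|^2<1/L$, so

$$
\operatorname{tr}D^\pm\ge k-m/L=(1-\delta/3)k. \tag{12}
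$$

*Distance to $X$.* We have $\|\mathbf h^\pm_j-\mathbf h^\pm_l\|\le2\|\mathbf g_j-\mathbf g_l\|$. Using both expressions in (2), and then (11), we get

$$
\operatorname{tr}\big((1-P)D^\pm\big)=\sum_{p,s}\|(1-P)\operatorname{diag}(h_s)f_p\|^2\le\sum_s\Theta(h_s)\le4L\sum_p\Theta(f_p).
$$

*The maps $U$ and $W$.* As a function of $\mathbf g$, the vector $\mathbf h^+$ is even and $\mathbf h^-$ is odd. Hence $\|\mathbf h_j^\pm\mp\mathbf h_l^\pm\|\le2\|\mathbf g_j+\mathbf g_l\|$. Now

$$
\mathbf f_j\otimes\mathbf h_j^\pm\pm\mathbf f_l\otimes\mathbf h_l^\pm=(\mathbf f_j+\mathbf f_l)\otimes\mathbf h_j^\pm-\mathbf f_l\otimes(\mathbf h_j^\pm\mp\mathbf h_l^\pm).
$$

By (11), this has norm at most $3\sqrt L\,\|\mathbf f_j+\mathbf f_l\|$. Square and sum over the pairs $(j,l)=(i,n+i)$. We find that both $\operatorname{tr}(U^*UD^+)$ and $\operatorname{tr}(W^*WD^-)$ are at most $9L\sum_p\|Uf_p\|^2$.

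With $\mathcal E_+=U^*U+1-P$ and $\mathcal E_-=W^*W+1-P$, the two estimates give

$$
\operatorname{tr}(\mathcal E_\pm D^\pm)\le9Lk\,q_k. \tag{13}
$$

*Extracting real subspaces.* The eigenvalues of $D^\pm$ below $1/L$ sum to at most $\delta k/3$. By (12), the others number at least $(1-2\delta/3)k$.

On the real span of their eigenvectors, the form $x\mapsto x^*\mathcal E_\pm x$ has trace at most $9L^2kq_k$, by (13). Since $L\ge3/\delta$, at most $\delta k/3$ of its eigenvalues exceed $\lambda=9L^3q_k$. So there are subspaces $E_\pm\subset\mathbb R^m$, each of dimension at least $(1-\delta)k$, on which $x^*\mathcal E_\pm x\le\lambda\|x\|^2$. Note that $36\lambda\le K_kq_k\le1$.

*Returning to $X$.* Take $\xi=x+\mathrm iy$ with $x\in E_+$ and $y\in E_-$, and put $w=P\xi$. Then

$$
\|A\xi\|^2=\|Ux\|^2+\|Wy\|^2\le\lambda\|\xi\|^2,\qquad\|\xi-w\|\le\sqrt{2\lambda}\,\|\xi\|\le\tfrac12\|\xi\| .
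$$

In particular, $\xi\mapsto w$ is injective. Since $\|A\|\le\sqrt2$, we also get $\|Aw\|\le3\sqrt\lambda\,\|\xi\|$. Hence

$$
\|Aw\|^2\le36\lambda\|w\|^2,\qquad\text{and}\qquad\|Aw\|^2\le36\lambda\|\operatorname{Im}w\|^2\ \text{ when }x=0 .
$$

The min–max principle gives both counts.

To deduce (5), fix $u\in(0,\gamma)$, and suppose that exactly $r\geq1$ indices $k$ satisfy $K_kq_k\le u$. The largest of them is at least $r$. So at least $2(1-\delta)r$ of the $\alpha_j$, and at least $(1-\delta)r$ of the $\beta_j$, are at most $u$. Integrating these counts against $du/u$ over $(0,\gamma)$ gives (5). $\square$

## Appendix C. The positivity lemma

When the curvature is small, $P$ is close to a matrix with nonnegative entries. The two Jacobians can then be compared by counting closed walks, in the manner of a diamagnetic inequality [18].

**Lemma 10.** *Let $\gamma,\theta>0$. If $\operatorname{tr}(P\Theta)\le\theta n$, then*

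$$
\frac12\sum_{j=1}^{2n}\log(\alpha_j+\gamma)\le\log\det{}_X\big(PU^*UP+\gamma\big)+\frac{12\,\theta^{1/4}}\gamma\,n .
$$

*Proof.* Write $Pe_j=\sqrt{P_{jj}}\,u_j$ with unit vectors $u_j$, and put $\Gamma_{jl}=u_j^*u_l$. The matrix $R=P\circ\bar\Gamma$ has entries $\sqrt{P_{jj}P_{ll}}\,|\Gamma_{jl}|^2\ge0$. By (10), $\|R\|\le1$.

We have $|P_{jl}-R_{jl}|=|P_{jl}|\,|1-\Gamma_{jl}|$ and

$$
\sqrt{P_{jj}P_{ll}}\;|1-\Gamma_{jl}|^2\le\sqrt{P_{jj}P_{ll}}\;(2-2\operatorname{Re}\Gamma_{jl})\le\|Pe_j-Pe_l\|^2 .
$$

Moreover, (2) gives $\sum_{j,l}|P_{jl}|^2\|Pe_j-Pe_l\|^2=2\operatorname{tr}(P\Theta)$. So the pairs with $P_{jj},P_{ll}\ge\sqrt\theta$ contribute at most $2n\sqrt\theta$ to $\|P-R\|_F^2$.

The other pairs contribute at most $8m\sqrt\theta$, because $|1-\Gamma_{jl}|\le2$ and $\sum_l|P_{jl}|^2=P_{jj}$. Thus $\|P-R\|_F^2\le18n\sqrt\theta$. It follows that $P-R$ and $\bar P-R$ both have trace norm at most $\Delta=6n\theta^{1/4}$.

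Let $\sigma$ be the permutation matrix that exchanges $w'$ and $w''$. Then

$$
U^*U=1+\sigma,\qquad\|Aw\|^2=\|w\|^2+\operatorname{Re}(w^*\sigma\bar w).
$$

So the $\alpha_j$ are the eigenvalues of $1+C$, where $Cw=P\sigma\bar w$ is an antilinear contraction of $X$. Odd powers of $C$ are antilinear and have real trace zero. Also $C^2=P\sigma\bar P\sigma$ on $X$.

With $x=1/(1+\gamma)$, expanding the logarithms gives

$$
\frac12\sum_j\log(\alpha_j+\gamma)=n\log(1+\gamma)-\sum_{r\ge2\text{ even}}\frac{x^r}r\operatorname{Re}\operatorname{tr}\big[(P\sigma\bar P\sigma)^{r/2}\big],
$$

$$
\log\det{}_X(PU^*UP+\gamma)=n\log(1+\gamma)-\sum_{r\ge1}\frac{(-x)^r}r\operatorname{tr}\big[(P\sigma)^r\big].
$$

Replace each $P$ and each $\bar P$ by $R$. All the factors are contractions, so the trace of index $r$ changes by at most $r\Delta$. Each series therefore changes by at most $\Delta\sum_{r\ge1}x^r=\Delta/\gamma$.

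After the replacement, the even terms of the two series agree. The odd terms occur only in the second expression, and they are nonnegative because $R\sigma$ has nonnegative entries. So the first expression exceeds the second by at most $2\Delta/\gamma$. $\square$
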